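# Localized Uniform Generalization Bounds on Random Sets via Balanced Measures and Data-Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis, Viallard, Deligiannidis and Şimşekli (2024) bound the worst-case generalization error over a data-dependent hypothesis set by its empirical Rademacher complexity plus a divergence from a data-independent prior on sets. We strengthen this theorem in three ways at once, at the price of larger absolute constants. First, the prior may depend on the data, and we pay only for the Rényi information in the losses of two points sampled from a set drawn from it. Second, the Rademacher complexity is replaced by a localized empirical complexity, which is never larger up to a constant and gives fast rates. Third, the loss need only be nonnegative and square integrable. We also show that the first improvement is sharp: it fails with one point, and it fails with the Kullback–Leibler divergence, for every sampling rule based on the observed losses. As applications, we obtain fractal bounds of order $\log(n)/n$, and a bound for noisy linear representations in which a Frobenius norm becomes a spectral norm.

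## 1. Introduction

A learning problem is given by a distribution $\mu$ on a data space $\mathcal Z$ and a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$. From a sample $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, one seeks a parameter with small population risk $\mathcal R$ while observing only the empirical risk $\widehat{\mathcal R}_S$, where
$$\mathcal R(w):=\int\ell(w,z)\,d\mu(z),\qquad \widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$
Training often produces a whole set $\mathcal W$ of candidates, such as a trajectory, an ensemble, or all the predictors built on a learned representation. Any later choice among them is covered by a bound on
$$G_S(\mathcal W):=\sup_{w\in\mathcal W}\big(\mathcal R(w)-\widehat{\mathcal R}_S(w)\big).$$

Since $\mathcal W$ depends on $S$, symmetrization does not apply directly. Dupuis et al. (2024, Section 4.2) overcome this by placing priors and posteriors on sets. Suppose that $\ell$ takes values in $[0,B]$, that $\mathcal W$ is drawn from a posterior $\rho_S$, and that the prior $\pi$ does not depend on $S$. Their main theorem states that, for every $\lambda>0$, with probability at least $1-\zeta$,
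$$G_S(\mathcal W)\le 2\,\mathbf{Rad}_S(\mathcal W)+\frac{\log\frac{d\rho_S}{d\pi}(\mathcal W)+\log(1/\zeta)}{\lambda}+\frac{9\lambda B^2}{8n},\tag{1}$$
where $\mathbf{Rad}_S$ is the empirical Rademacher complexity. A version averaged over $\rho_S$ holds with $\mathbf{KL}(\rho_S\|\pi)$.

### 1.1 Motivation

#### 1.1.1 The information in a whole set

The information-theoretic (IT) term in (1) charges for everything that $\mathcal W$ reveals about $S$. So do the IT terms of Hodgkinson et al. (2022) and of the later bounds of Andreeva et al. (2024) and Tuci et al. (2026). Yet a set can determine the sample while none of its elements overfits.

Foster et al. (2019) and Tuci et al. (2025) avoid IT terms by assuming stability and modifying the Rademacher complexity. Their results are not comparable with (1) or with ours. We ask how much of the information in $\mathcal W$ has to be paid for if $\mathbf{Rad}_S(\mathcal W)$ is kept and nothing is assumed about the algorithm.

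#### 1.1.2 Fast rates and unbounded losses

The averaged form of (1) is never of smaller order than $B/\sqrt n$, even on a finite set of interpolating predictors. For fixed classes, localization removes this barrier (Bartlett et al., 2005). Bound (1) also requires a bounded loss, an assumption whose removal Dupuis et al. (2024) leave to future work.

### 1.2 Contributions and Overview of Main Results

**1. A stronger form of (1).** Let $v(w):=\int\ell(w,z)^2d\mu(z)$, and let the prior $\pi_S$ depend on the data. Theorem 8 shows that, with probability at least $1-\zeta$, every $w\in\mathcal W$ satisfies, up to absolute constants,
$$\mathcal R(w)-\widehat{\mathcal R}_S(w)\lesssim\frac{\mathcal C_{\lambda,S}(\mathcal W)+\log\frac{d\rho_S}{d\pi_S}(\mathcal W)+J(S)+\log(1/\zeta)}{\lambda}+\frac{\lambda v(w)}{n}.$$
The complexity $\mathcal C_{\lambda,S}$ depends only on the training losses, and $\mathcal C_{\lambda,S}/\lambda\lesssim\mathbf{Rad}_S$. The term $J(S)$ is the information in the losses of two points, sampled by a universal rule from a set drawn from $\pi_S$.

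A data-independent prior has $J=0$, which recovers (1) up to constants. The choice $\pi_S=\rho_S$ removes the divergence between laws of sets altogether. In Example 10, this turns an IT term of order $n\log n$ into a constant.

**2. Lower bounds.** Theorem 11 shows that one point does not suffice, and that the Rényi divergence in $J$ cannot be replaced by the KL divergence. Both changes fail by a power of $n$.

**3. Applications.** We obtain fast rates in terms of empirical covering numbers (Corollary 12), and a spectral-norm IT term for noisy linear representations (Corollary 13).

| | Loss | Complexity | Dependence on the data |
|---|---|---|---|
| Hodgkinson et al. (2022) | bounded, Lipschitz | Fernique–Talagrand functional | information in the whole set |
| Dupuis et al. (2024) | bounded | $\mathbf{Rad}_S$ | information in the whole set |
| Theorem 8 | nonnegative, square integrable | $\mathcal C_{\lambda,S}/\lambda\lesssim\mathbf{Rad}_S$ | information in two loss vectors |

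*Table 1: Information-theoretic bounds on data-dependent sets.*

Several ingredients come from earlier work.

- Controlling a supremum by an integral over pairs is the idea of Garsia et al. (1970).
- We use the supersample of Steinke and Zakynthinou (2020), which is related to the exchangeable priors of Catoni (2007). Hellström and Durisi (2020) use Rényi divergences in that setting. For data-dependent priors on single hypotheses, see Dziugaite and Roy (2018).
- Audibert and Bousquet (2007), Chu and Raginsky (2023) and Li and Xu (2026) combine chaining with priors or information measures. Chu and Raginsky charge for consecutive pairs along a chain that ends at the output hypothesis. For $G_S$, that would involve the law of the worst point of $\mathcal W$, whereas our points are sampled without knowing which data were used for training.
- Our complexity is a variant of the rate–distortion integral of Liu and Zadik (2026), and the clipping of increments also appears in their work. Its comparison with $\mathbf{Rad}_S$ rests on the theorem of Bednorz and Latała (2014).
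- Balancing a majorizing measure by a fixed-point argument appears in Borst et al. (2021).

### 1.3 Organization of the paper

Section 2 collects background, and Section 3 introduces samplers. The main results are in Section 4, and the applications are in Sections 5 and 6. Appendix A recalls standard tools, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Notations

Hypothesis sets are indexed by a standard Borel space $E$. Each element of $E$ determines a nonempty subset of $\mathbb R^d$, and we write $\mathcal W$ for both. With i.i.d. uniform signs $\epsilon_i$, we set
$$b(T):=\mathbb E\sup_{x\in T}\langle\epsilon,x\rangle\quad(T\subset\mathbb R^n),\qquad \mathbf{Rad}_S(\mathcal W):=\frac1n\,\mathbb E_\epsilon\sup_{w\in\mathcal W}\sum_{i=1}^n\epsilon_i\ell(w,z_i).$$
The Rényi divergence of order two is $D_2(Q\|P):=\log\int(dQ/dP)^2dP$ if $Q\ll P$, and $+\infty$ otherwise. The letter $C$ denotes absolute constants.

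**Assumption 1.** The loss is measurable and nonnegative, and $v(w)<\infty$ for every $w$.

### 2.2 Background on Gaussian and Bernoulli processes

We use two deep results. The first is stated through admissible partitions, as in Talagrand (2021).

**Theorem 1 (Bednorz and Latała, 2014).** *There is an absolute constant $L_0$ with the following property. For every finite $T\subset\mathbb R^n$, there are maps $a,r:T\to\mathbb R^n$ with $x=a(x)+r(x)$, and nested partitions $(\mathcal A_k)_{k\ge0}$ of $T$ with $\mathcal A_0=\{T\}$ and $|\mathcal A_k|\le2^{2^k}$, such that for all $x\in T$,*
$$\|r(x)\|_1\le L_0b(T),\qquad\sum_{k\ge0}2^{k/2}d_k(x)\le L_0b(T).$$
*Here $d_k(x)$ is the Euclidean diameter of $a(A)$, where $A$ is the cell of $\mathcal A_k$ containing $x$.*

**Theorem 2 (Talagrand, 1987).** *Let $\Theta\subset\mathbb R^k$ be compact, with Gaussian width $\omega(\Theta):=\mathbb E\sup_{\theta\in\Theta}\langle g,\theta\rangle$, where $g\sim\mathcal N(0,I_k)$. There is a probability measure $\nu$ on $\Theta$ such that*
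$$\sup_{\theta\in\Theta}\int_0^\infty\sqrt{\log\frac1{\nu(B(\theta,r))}}\,dr\le C\,\omega(\Theta).$$

## 3. Samplers on Random Sets

### 3.1 Traces and balanced measures

Let $Z=(z_{i,s})_{i\le n,\,s=\pm1}$ have i.i.d. entries of law $\mu$, and let $U$ be uniform on $\{\pm1\}^n$ and independent of $Z$. We realize the sample as $S=(z_{i,U_i})_{i\le n}$. The other half of $Z$ is used only in the analysis. We write $\mathbb E'$ for the expectation over $(Z,U)$ given $S$, with $\mathcal W$ held fixed.

Fix $\lambda>0$. The *profile* of $w$ is
$$x_Z(w):=\Big(\min\Big\{\frac\lambda n\ell(w,z_{i,s}),\,1\Big\}\Big)_{i,s}\in\mathcal X:=[0,1]^{2n}.$$
The *trace* $T_Z(\mathcal W)$ is the closure of $\{x_Z(w):w\in\mathcal W\}$. Its projection on the training coordinates is denoted $T_S(\mathcal W)\subset[0,1]^n$.

**Assumption 2.** The map $(\mathcal W,Z)\mapsto T_Z(\mathcal W)$ is measurable for the Hausdorff metric, and the suprema over $\mathcal W$ that appear below are measurable.

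This holds for random closed sets when $\ell(\cdot,z)$, $\mathcal R$ and $v$ are continuous, since such sets admit a dense sequence of measurable selections.

For $t>0$, let $\varphi_t(x):=\sum_j\min\{x_j^2/t^2,1\}$. For a probability measure $m$ on a cube $[0,1]^I$, define
$$H_t(m,x):=-\log\int e^{-\varphi_t(x-y)}\,dm(y),\qquad\Gamma(m,x):=\int_0^1H_t(m,x)\,dt.$$
Their averages over $x\sim m$ are denoted $\bar H_t(m)$ and $\bar\Gamma(m)$. The quantity $\Gamma(m,x)$ is small when $m$ puts enough mass near $x$ at every scale.

**Definition 3 (Samplers).** A probability measure $m$ on a compact set $T$ is *balanced on $T$* if $\max_{x\in T}\Gamma(m,x)=\bar\Gamma(m)$. A *sampler* is a Markov kernel $(\mathcal W,Z)\mapsto m_{\mathcal W,Z}$ such that $m_{\mathcal W,Z}$ is carried by $T_Z(\mathcal W)$. It is *balanced* if $m_{\mathcal W,Z}$ is always balanced on $T_Z(\mathcal W)$. It is *trace-based* if it depends only on $T_Z(\mathcal W)$ and $Z$.

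A sampler is never given $U$. The next lemma provides one that does not depend on $\mu$ or on the algorithm either.

**Lemma 4.** *There is a Borel map that assigns to each nonempty compact $T\subset\mathcal X$ a measure balanced on $T$. In particular, a balanced trace-based sampler exists.*

### 3.2 Data-dependent priors

Both the prior $\pi_S$ and the posterior $\rho_S$ are now Markov kernels from $\mathcal Z^n$ to $E$, with $\rho_S\ll\pi_S$.

**Definition 5 (Pair information).** Fix a sampler, and a Markov kernel $Z\mapsto P_Z$ to $\mathcal X^2$, called the *reference*. We set
$$Q_{Z,U}:=\mathbb E_{\mathcal W\sim\pi_S}\big[m_{\mathcal W,Z}\otimes m_{\mathcal W,Z}\big],\qquad J(S):=\mathbb E'\big[D_2(Q_{Z,U}\|P_Z)\big].$$

Thus $Q_{Z,U}$ is the law of two profiles sampled from the same set. Given any data-independent $\pi$, one may take $P_Z=\mathbb E_\pi[m_{\mathcal W,Z}\otimes m_{\mathcal W,Z}]$. Data processing then gives
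$$J(S)\le D_2(\pi_S\|\pi).\tag{2}$$
In particular, $J=0$ when $\pi_S=\pi$. Alternatively, the reference $P_Z=2^{-n}\sum_uQ_{Z,u}$ always gives $J\le n\log2$.

## 4. Uniform Generalization Bounds with Data-Dependent Priors

Assumptions 1 and 2 are in force from now on. The number $\lambda>0$, the sampler, the reference and the kernels are arbitrary, but fixed before the data are drawn. For $\zeta\in(0,1)$, we write
$$G^\lambda_S(\mathcal W):=\sup_{w\in\mathcal W}\Big(\mathcal R(w)-\widehat{\mathcal R}_S(w)-\frac{2\lambda v(w)}n\Big),\qquad\mathrm{IT}:=\log\frac{d\rho_S}{d\pi_S}(\mathcal W)+\frac{J(S)}2+\log\frac1\zeta.$$

### 4.1 Warm-up: a bound for an arbitrary sampler

**Theorem 6.** *For any sampler, with probability at least $1-\zeta$ over $S$ and $\mathcal W\sim\rho_S$,*
$$\lambda G_S^\lambda(\mathcal W)\le27\sup_{w\in\mathcal W}\mathbb E'\big[\Gamma(m_{\mathcal W,Z},x_Z(w))\big]+8\,\mathrm{IT}.$$

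This form is convenient when one has a sampler for which $J$ can be computed. Its complexity term involves unseen data, however, and is large if the sampler neglects part of the set. Balanced samplers remove both defects.

### 4.2 Generalization bounds with a localized empirical complexity

**Definition 7.** The *localized complexity* $\mathcal C_{\lambda,S}(\mathcal W)$ is the supremum of $\bar\Gamma(m)$ over all probability measures $m$ on $T_S(\mathcal W)$.

The following theorem is our main result.

**Theorem 8.** *Suppose that the sampler is balanced. With probability at least $1-\zeta$ over $S$, simultaneously for all distributions $\rho$ on $E$,*
$$\mathbb E_\rho\big[G_S^\lambda(\mathcal W)\big]\le\frac{243\,\mathbb E_\rho[\mathcal C_{\lambda,S}(\mathcal W)]+224\big(\mathbf{KL}(\rho\|\pi_S)+J(S)/2+\log(1/\zeta)\big)}\lambda.$$
*Moreover, with probability at least $1-\zeta$ over $S$ and $\mathcal W\sim\rho_S$,*
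$$G_S^\lambda(\mathcal W)\le\frac{243\,\mathcal C_{\lambda,S}(\mathcal W)+224\,\mathrm{IT}}\lambda.$$

To compare $\mathcal C_{\lambda,S}$ with familiar quantities, let $N^{(q)}_\delta$ be the $\delta$-covering number of $\mathcal W$ for the empirical pseudometric $\big(\frac1n\sum_i|\ell(w,z_i)-\ell(w',z_i)|^q\big)^{1/q}$.

**Proposition 9.** *For all $S$, $\mathcal W$ and $\lambda>0$:*

1. *$\mathcal C_{\lambda,S}(\mathcal W)\le24L_0\,\lambda\,\mathbf{Rad}_S(\mathcal W)$.*
2. *$\mathcal C_{\lambda,S}(\mathcal W)\le\log N_\delta^{(1)}+4\lambda\delta$ for every $\delta>0$.*
3. *If $0<p<2$ and $\log N_\delta^{(2)}\le(A/\delta)^p$ for all $\delta>0$, then $\mathcal C_{\lambda,S}(\mathcal W)\le\frac{5(2+p)}{2-p}\,(A^2\lambda^2/n)^{p/(2+p)}$.*

Apply Theorem 8 with $224\lambda$ in place of $\lambda$, and use item 1. With probability at least $1-\zeta$, every $w\in\mathcal W$ satisfies
$$\mathcal R(w)-\widehat{\mathcal R}_S(w)\le C\,\mathbf{Rad}_S(\mathcal W)+\frac{\log\frac{d\rho_S}{d\pi_S}(\mathcal W)+J(S)/2+\log(1/\zeta)}\lambda+\frac{448\,\lambda v(w)}n.\tag{3}$$
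For $\pi_S=\pi$ and $\ell\le B$, this is (1) with $2$ and $9/8$ replaced by larger constants. The KL form is recovered in the same way. For $\pi_S=\rho_S$, only the pair information remains. By (2), it can be taken no larger than the total mutual information $I_\infty(\mathcal W,S)$ used in the fractal literature, and it can be far smaller.

**Example 10.** Let $\mu$ be uniform on $\mathcal Z=\{1,\dots,n^3\}$, let $d=n^3$, and let $\ell(w,z)=\mathbf 1\{w_z>1/2\}$. Draw $w^1,w^2$ independently and uniformly from $\{0,1\}^d$. Choose $w^3$ so that $w^1+w^2+w^3$ is, modulo $2$, the indicator of the sample points, and output $\mathcal W=\{w^1,w^2,w^3\}$.

Except with probability at most $3\cdot2^{-n^3}$, this set determines the sample points. For every data-independent prior, $\mathbb E\,\mathbf{KL}(\rho_S\|\pi)\ge I(\mathcal W;S)$ is therefore at least of order $n\log n$, and the resulting bound is vacuous.

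On the other hand, the law of each pair $(w^j,w^{j'})$ does not depend on $S$. Take $\pi_S=\rho_S$, and let $P_Z$ be the average of the nine laws of $(x_Z(w^j),x_Z(w^{j'}))$. Every sampler satisfies $Q_{Z,U}\le9P_Z$. Hence $J\le\log9$, and (3) has order $n^{-1/2}$ for $\lambda=\sqrt n$.

### 4.3 Lower bounds

There are two natural ways to weaken $J$ further. Let $J_{\rm one}$ be defined like $J$, but with the first marginal of $Q_{Z,U}$ and a reference on $\mathcal X$. Let $J_{\rm KL}$ be defined like $J$, but with $\mathbf{KL}$ in place of $D_2$.

**Theorem 11.** *For all large $n$, there are a learning problem with losses in $\{0,1\}$ and a posterior $\rho_S$ such that*
$$\mathbb E[G_S(\mathcal W)]\ge n^{-2/5},\qquad\mathbb E[\mathbf{Rad}_S(\mathcal W)]\le Cn^{-1/2},$$
*and the following holds with $\pi_S=\rho_S$. For every $\lambda>0$ and every trace-based sampler, there are references for which $\mathbb E[J_{\rm one}]\le C\log n$ and $\mathbb E[J_{\rm KL}]\le C$.*

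Suppose that (3) held with $J_{\rm one}$ or $J_{\rm KL}$, for some trace-based sampler and some absolute constants. Taking $\lambda=\sqrt n$ and integrating over $\zeta$ would give $\mathbb E[G_S(\mathcal W)]=O(n^{-1/2}\log n)$, a contradiction. So two is the least possible number of points for such samplers.

## 5. Fractal-Dimension-Based Bounds with Fast Rates

If $\ell\le B$, then $v\le B\mathcal R$. With $\lambda=n/(4B)$, the term $2\lambda v(w)/n$ is at most $\mathcal R(w)/2$. Theorem 8 and Proposition 9 then give the following result directly.

**Corollary 12.** *Suppose that $\ell\le B$, and take a balanced sampler with $\lambda=n/(4B)$. With probability at least $1-\zeta$, for all $w\in\mathcal W$ and all $\delta>0$,*
$$\mathcal R(w)\le2\widehat{\mathcal R}_S(w)+1944\,\delta+\frac{8B}n\Big(243\log N_\delta^{(1)}+224\,\mathrm{IT}\Big).$$
*On the same event, if $\log N_\delta^{(2)}\le(A/\delta)^p$ for all $\delta>0$, where $A$ and $p\in(0,2)$ may depend on $(S,\mathcal W)$, then*
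$$\mathcal R(w)\le2\widehat{\mathcal R}_S(w)+\frac{CB}{2-p}\Big(\frac AB\Big)^{\frac{2p}{2+p}}n^{-\frac2{2+p}}+\frac{1792\,B}n\,\mathrm{IT}.$$

The numbers $N_\delta^{(1)}$ are those that define the data-dependent box-counting dimension $\dim(\mathcal W)$ in Dupuis et al. (2024, Section 5). Under their uniformity assumption, $\log N^{(1)}_{1/n}\le(\dim(\mathcal W)+\varepsilon)\log n$ with high probability for large $n$. For predictors with zero training loss, Corollary 12 then gives a risk of order
$$\frac{(\dim(\mathcal W)+\varepsilon)\log n+\mathrm{IT}}n.$$
Their bound is of the order of the square root of this quantity. The gain is present even with a data-independent prior, and it needs no Lipschitz assumption.

## 6. Application to Noisy Linear Representations

We now give a case where the pair information can be computed. An algorithm learns a matrix $A_S\in\mathbb R^{d\times k}$ and releases $M=A_S+\sigma\Xi$, where $\Xi$ has i.i.d. standard Gaussian entries. The hypothesis set is $\mathcal W=\{M\theta:\theta\in\Theta\}$, for a fixed compact $\Theta\subset\mathbb R^k$.

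**Corollary 13.** *Suppose that $\ell$ is $L$-Lipschitz in $w$ and that $\|A_S\|_{\rm op}\le\alpha$ for all $S$. For every $\lambda>0$, with probability at least $1-\zeta$,*
$$G_S^\lambda(\mathcal W)\le\frac{CL\|M\|_{\rm op}\,\omega(\Theta)}{\sqrt n}+\frac8\lambda\Big(\frac{\alpha^2}{\sigma^2}+\log\frac1\zeta\Big).$$

With the centered Gaussian prior, the KL form of (1) pays $\|A_S\|_F^2/(2\sigma^2)$, which can be $\min\{d,k\}/2$ times larger than $\alpha^2/\sigma^2$. The saving arises because two points reveal $M$ only on a plane.

## Conclusion

The PAC-Bayesian Rademacher bound on random sets remains true with a data-dependent prior, at the cost of the information in two sampled loss vectors. It can be localized at the same time, and it extends to nonnegative square-integrable losses. For trace-based samplers, neither one point nor the KL divergence is enough.

**Future work.** Our constants are much larger than those of (1), and we have not optimized them. The balanced sampler is defined by a fixed point, so its pair information may be hard to evaluate for a given algorithm. That information can also be of order $n$ for deterministic algorithms, where a combination with stability would be useful.

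## Appendix A. Additional Technical Background

For probability measures $q,m$ and a function $h$ that is bounded above, the Donsker–Varadhan inequality states that
$$\mathbb E_q[h]\le\mathbf{KL}(q\|m)+\log\mathbb E_m[e^h].\tag{4}$$
For bounded $h$, equality holds when $dq\propto e^hdm$. Consequently,
$$H_t(m,x)=\min_q\big\{\mathbf{KL}(q\|m)+\mathbb E_{y\sim q}\varphi_t(x-y)\big\}.\tag{5}$$

Consider a finite partition of the support of $m$. Draw $X\sim m$, and draw $Y$ from $m$ conditioned on the cell $A(X)$ of $X$. Then $Y\sim m$, and (5) gives
$$\bar H_t(m)\le\mathbb E\log\frac1{m(A(X))}+\mathbb E\varphi_t(X-Y).\tag{6}$$

The function $\sqrt{\varphi_t}$ is subadditive, and $\int_0^\infty\varphi_t(x)\,dt=2\|x\|_1$. The function $H_t(m,x)$ is nonincreasing in $t$, and lies between $0$ and the number of coordinates. It is jointly continuous in $(m,x)$ for the weak topology. By dominated convergence, $\Gamma$ and $\bar\Gamma$ are continuous too.

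We also use two standard facts (Aliprantis and Border, 2006).

- *Kakutani–Fan–Glicksberg.* On a nonempty compact convex subset of a locally convex Hausdorff space, a correspondence with closed graph and nonempty convex values has a fixed point.
- *Measurable selection.* A closed subset of a product of two compact metric spaces, all of whose sections over the first factor are nonempty, contains the graph of a Borel map.

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 4

Associate with each probability measure $m$ on $T$ the set of probability measures carried by the maximizers of $\Gamma(m,\cdot)$ on $T$. This set is nonempty and convex, and the correspondence has closed graph because $\Gamma$ is continuous. It therefore has a fixed point, which is balanced on $T$.

The conditions $\int\mathrm{dist}(x,T)\,dm(x)=0$ and $\max_T\Gamma(m,\cdot)=\bar\Gamma(m)$ define a closed set of pairs $(T,m)$. The nonempty compact subsets of $\mathcal X$ and the probability measures on $\mathcal X$ both form compact metric spaces. Measurable selection concludes the proof. ∎

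### B.2 Proofs of Theorems 6 and 8

For $u\in\{\pm1\}^n$ and $x\in\mathbb R^{2n}$, let $x^u:=(x_{i,u_i})_i$ be the training half of $x$, and let
$$\Delta_u(x):=\sum_i(x_{i,-u_i}-x_{i,u_i}).$$
A *test* is a family $f=(f_u)_u$ of measurable functions $\mathcal X^2\to[e^{-4n},e^{4n}]$ such that $2^{-n}\sum_uf_u\le1$ pointwise. We set
$$\Lambda_u(m,f):=\log\int\sqrt{f_u}\;d(m\otimes m).$$
By (4), every distribution $q$ on $\mathcal X^2$ satisfies
$$\mathbb E_q[\log f_u]\le2\,\mathbf{KL}(q\|m\otimes m)+2\Lambda_u(m,f).\tag{7}$$
A mixture of tests is a test. By Jensen's inequality, the average of $\Lambda_u(m,\cdot)$ over a family of tests is at most its value at the mixture.

The proof uses one probabilistic lemma and two deterministic ones.

**Lemma 14.** *For every test $f$,*
$$\mathbb E_S\,\mathbb E_{\mathcal W\sim\pi_S}\exp\Big(\mathbb E'\big[\Lambda_U(m_{\mathcal W,Z},f)\big]-J(S)/2\Big)\le1.$$

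*Proof.* Let $D:=D_2(Q_{Z,U}\|P_Z)$. By Jensen's inequality for $\mathbb E'$ and Fubini's theorem, the left-hand side is at most
$$\mathbb E_{Z,U}\Big[e^{-D/2}\int\sqrt{f_U}\,dQ_{Z,U}\Big]\le\mathbb E_{Z,U}\Big[\Big(\int f_U\,dP_Z\Big)^{1/2}\Big]\le1.$$
The first inequality is Cauchy–Schwarz in $L^2(P_Z)$. The second holds because $U$ is uniform and independent of $Z$, and $f$ is a test. ∎

**Lemma 15.** *There is a test $f$ such that, for every probability measure $m$ on $\mathcal X$, every $x\in\mathcal X$ and every $u$,*
$$\Delta_u(x)-2\|x^{-u}\|_2^2\le27\,\Gamma(m,x)+8\Lambda_u(m,f).$$

*Proof.* Let $t_k:=2^{-k}$, and let $[\,\cdot\,]_t$ denote coordinatewise clipping to $[-t,t]$.

*Step 1: the tests.* Put $f_u^0(y,y'):=\exp(\Delta_u(y)-\|y^{-u}\|_2^2)$. Its average over $u$ is a product over $i$. With $a,a'\in[0,1]$ the two coordinates of $y$ in row $i$, the $i$-th factor is
$$\tfrac12\big(e^{a-a'-a^2}+e^{a'-a-a'^2}\big)=e^{-(a^2+a'^2)/2}\cosh\Big((a-a')\big(1-\tfrac{a+a'}2\big)\Big)\le1.$$
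Here we used $\cosh s\le e^{s^2/2}$ and $(a-a')^2\le a^2+a'^2$. So $f^0$ is a test.

For $k\ge1$, put
$$f_u^k(y,y'):=\exp\big(\Delta_u(c)-\|c\|_2^2\big),\qquad c:=\frac{[y-y']_{3t_k}}{3t_k}.$$
This is a test because $\prod_i\cosh(c_{i,1}-c_{i,-1})\le e^{\|c\|_2^2}$. Note that $\|c\|_2^2=\varphi_{3t_k}(y-y')$.

*Step 2: a random chain.* Let $q_k$ attain the minimum in (5) at $t=t_k$, and draw $y_k\sim q_k$ independently for $k\ge0$. Write
$$e_k:=y_k-x,\qquad K_k:=\mathbf{KL}(q_k\|m),\qquad\phi_k:=\mathbb E\varphi_{t_k}(e_k),\qquad h_k:=K_k+\phi_k=H_{t_k}(m,x).$$
Since $[e_0]_1=e_0$ and $[e_k]_{t_k}\to0$,
$$x=y_0+\sum_{k\ge1}\big([e_k]_{t_k}-[e_{k-1}]_{t_{k-1}}\big).$$

Compare the $k$-th summand with $\xi_k:=[y_k-y_{k-1}]_{3t_k}$. The two vectors agree at every coordinate where $|e_k|\le t_k$ and $|e_{k-1}|\le t_{k-1}$. There are at most $\varphi_{t_k}(e_k)+\varphi_{t_{k-1}}(e_{k-1})$ other coordinates, and at each of them the difference is at most $6t_k$. Since $\Delta_u$ is linear and $|\Delta_u|\le\|\cdot\|_1$,
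$$\Delta_u(x)\le\mathbb E\Delta_u(y_0)+\sum_{k\ge1}\Big(\mathbb E\Delta_u(\xi_k)+6t_k(\phi_k+\phi_{k-1})\Big).\tag{8}$$
All these series converge, since their $k$-th terms are $O(nt_k)$.

*Step 3: the root and the links.* We have $\|y_0^{-u}\|_2^2\le2\|x^{-u}\|_2^2+2\varphi_1(e_0)$. Applying (7) to $f^0$ and $q_0\otimes m$ gives
$$\mathbb E\Delta_u(y_0)\le2\|x^{-u}\|_2^2+2h_0+2\Lambda_u(m,f^0).$$
The vector $(y_k-y_{k-1})/(3t_k)$ is a convex combination of $e_k/t_k$ and $-e_{k-1}/t_{k-1}$. Hence $\varphi_{3t_k}(y_k-y_{k-1})\le\varphi_{t_k}(e_k)+\varphi_{t_{k-1}}(e_{k-1})$. Applying (7) to $f^k$ and $q_k\otimes q_{k-1}$ gives
$$\mathbb E\Delta_u(\xi_k)\le3t_k\big(\phi_k+\phi_{k-1}+2K_k+2K_{k-1}+2\Lambda_u(m,f^k)\big).$$
Inserting both bounds in (8), we obtain
$$\Delta_u(x)-2\|x^{-u}\|_2^2\le2h_0+9\sum_{k\ge1}t_k(h_k+h_{k-1})+2\Lambda_u(m,f^0)+6\sum_{k\ge1}t_k\Lambda_u(m,f^k).$$

The terms in $h_k$ sum to at most $\frac{27}2\sum_{k\ge0}t_kh_k$. This is at most $27\,\Gamma(m,x)$, because $t_kh_k\le2\int_{t_{k+1}}^{t_k}H_t(m,x)\,dt$. The remaining terms are at most $8\Lambda_u(m,f)$ for the mixture $f:=\frac14f^0+\frac34\sum_{k\ge1}t_kf^k$. ∎

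The next lemma removes the unseen half of the data from the complexity. It concerns only the average $\bar\Gamma$, which is why we need balanced measures.

**Lemma 16.** *There is a test $g$ such that, for every probability measure $m$ on $\mathcal X$ and every $u$,*
$$\bar\Gamma(m)\le9\,\bar\Gamma(m^u)+8\Lambda_u(m,g),$$
*where $m^u$ is the image of $m$ under $x\mapsto x^u$.*

*Proof.* Put $g_u^t(x,y):=\exp\big(\frac14\varphi_t(x-y)-\varphi_t(x^u-y^u)\big)$. For $a,a'\in[0,1]$,
$$\tfrac12(e^{-a}+e^{-a'})\le1-\tfrac{a+a'}4\le e^{-(a+a')/4},$$
so $g^t$ is a test.

Let $q(dx,dy):=m(dx)\,q_x(dy)$, where $q_x(dy)\propto e^{-\varphi_t(x^u-y^u)}m(dy)$, and let $K:=\mathbf{KL}(q\|m\otimes m)$. The equality case of (4) gives
$$\bar H_t(m^u)=K+\mathbb E_q\varphi_t(x^u-y^u).$$
Using (5) with the measures $q_x$, and then (7),
$$\bar H_t(m)\le K+\mathbb E_q\varphi_t(x-y)\le9K+4\,\mathbb E_q\varphi_t(x^u-y^u)+8\Lambda_u(m,g^t)\le9\bar H_t(m^u)+8\Lambda_u(m,g^t).$$
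Integrate over $t\in(0,1)$ and take $g:=\int_0^1g^t\,dt$. ∎

*Proof of Theorems 6 and 8.* Fix $S$ and $w$, and let $x=x_Z(w)$. For $a\ge0$ and $\bar a=\min\{a,1\}$, we have $\bar a\le a$ and $\bar a-2\bar a^2\ge a-2a^2$. Apply the first inequality to the training coordinates of $x$ and the second to the others. Given $S$, the unseen data are i.i.d. with law $\mu$, so
$$\lambda\Big(\mathcal R(w)-\widehat{\mathcal R}_S(w)-\frac{2\lambda v(w)}n\Big)\le\mathbb E'\big[\Delta_U(x)-2\|x^{-U}\|_2^2\big].\tag{9}$$

For Theorem 6, set
$$\Phi:=\frac18\Big(\lambda G_S^\lambda(\mathcal W)-27\sup_{w\in\mathcal W}\mathbb E'\big[\Gamma(m_{\mathcal W,Z},x_Z(w))\big]\Big)-\frac{J(S)}2.$$
By (9) and Lemmas 14 and 15, $\mathbb E_S\mathbb E_{\pi_S}[e^\Phi]\le1$.

For Theorem 8, let $m=m_{\mathcal W,Z}$. This measure is balanced, and $m^U$ is carried by $T_S(\mathcal W)$. By Lemma 16, every $x\in T_Z(\mathcal W)$ satisfies
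$$\Gamma(m,x)\le\bar\Gamma(m)\le9\,\mathcal C_{\lambda,S}(\mathcal W)+8\Lambda_U(m,g).$$
With the test $f':=(8f+216g)/224$, Lemma 15 now gives
$$\Delta_U(x)-2\|x^{-U}\|_2^2\le243\,\mathcal C_{\lambda,S}(\mathcal W)+224\,\Lambda_U(m,f').$$
By (9) and Lemma 14, we again have $\mathbb E_S\mathbb E_{\pi_S}[e^\Phi]\le1$, this time for
$$\Phi:=\frac1{224}\big(\lambda G_S^\lambda(\mathcal W)-243\,\mathcal C_{\lambda,S}(\mathcal W)\big)-\frac{J(S)}2.$$

In both cases, $\exp\big(\Phi-\log\frac{d\rho_S}{d\pi_S}\big)$ has mean at most $1$ under $S\sim\mu^{\otimes n}$ and $\mathcal W\sim\rho_S$. Markov's inequality gives the two bounds that involve $\mathrm{IT}$.

Markov's inequality also gives $\mathbb E_{\pi_S}[e^\Phi]\le1/\zeta$ with probability at least $1-\zeta$. The function $\Phi$ is bounded above, since the right-hand side of (9) is at most $n$. On this event, (4) yields the KL bound for all $\rho$. ∎

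### B.3 Proof of Proposition 9

*Item 1.* We show that $\bar\Gamma(m)\le24L_0b(T)$ for every probability measure $m$ on a compact $T\subset[0,1]^n$. Such an estimate also follows, with constant $80\pi$, from Liu and Zadik (2026, Theorem 2.2). We derive it from Theorem 1 for completeness.

By continuity of $\bar\Gamma$, we may assume that $T$ is finite. Take the objects of Theorem 1, and note that $d_0$ does not depend on $x$. Let
$$k(x,t):=\min\{k\ge0:d_k(x)\le2^{k/2}t\}.$$
The partitions are nested, so for fixed $t$ the cells of level $k(x,t)$ containing $x$ form a partition of $T$. We apply (6) to it, using
$$\varphi_t(X-Y)\le3\|a(X)-a(Y)\|_2^2/t^2+3\varphi_t(r(X))+3\varphi_t(r(Y)).$$

If $t\ge d_0$, the partition is trivial, and
$$\bar H_t(m)\le3d_0^2/t^2+6\,\mathbb E\varphi_t(r(X)).$$
If $t<d_0$, every cell has level $k\ge1$. Give each cell of level $k$ the weight $2^{-2^{k+1}}$. These weights sum to less than $1$, so the entropy of the partition is at most $2\log2\cdot\mathbb E[2^{k(X,t)}]$. Therefore
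$$\bar H_t(m)\le(3+2\log2)\,\mathbb E[2^{k(X,t)}]+6\,\mathbb E\varphi_t(r(X)).$$

If $k(x,t)=k\ge1$, then $t<2^{-(k-1)/2}d_{k-1}(x)$. It follows that
$$\int_0^{d_0}2^{k(x,t)}\,dt\le2\sum_{k\ge0}2^{k/2}d_k(x)\le2L_0b(T).$$
Integrating over $t>0$ gives $\bar\Gamma(m)\le(3+6+4\log2+12)L_0b(T)\le24L_0b(T)$.

Finally, $a\mapsto\min\{a,1\}$ is $1$-Lipschitz. The contraction lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9) gives $b(T_S(\mathcal W))\le\lambda\,\mathbf{Rad}_S(\mathcal W)$.

*Item 2.* A $\delta$-cover of $\mathcal W$ yields a partition of $T_S(\mathcal W)$ into at most $N_\delta^{(1)}$ Borel cells of $\ell_1$-diameter at most $2\lambda\delta$. Integrate (6), using $\int_0^1\varphi_t(X-Y)\,dt\le2\|X-Y\|_1$.

*Item 3.* In the same way, (6) gives $\bar H_t(m)\le(A/\delta)^p+4\lambda^2\delta^2/(nt^2)$ for every $\delta>0$. Choose $\delta$ so that $(A/\delta)^{2+p}=A^2\lambda^2/(nt^2)$. The bound becomes $5\big(A^2\lambda^2/(nt^2)\big)^{p/(2+p)}$, and integration over $t\in(0,1)$ gives the claim. ∎

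### B.4 Proof of Theorem 11

*Step 1: the construction.* Take $\mathcal Z$, $\mu$ and $\ell$ as in Example 10, and set
$$\gamma:=n^{-2/5},\qquad\eta:=n^{-1/5},\qquad N:=\lceil e^{24n\gamma^2}\rceil.$$
For large $n$, we have $\kappa:=\log N\le25n^{1/5}$.

Draw $w^0$ uniformly from $\{0,1\}^d$. Under the *null law* $\mathbb P^0$, the vectors $w^1,\dots,w^N$ are obtained from $w^0$ by flipping each coordinate independently with probability $\eta$. The posterior differs from the null law only in $w^1$. Given $w^0$, the probability that $w_z^1=1$ is lowered by $\gamma$ if $z$ occurs in $S$, and raised by $\gamma$ otherwise. The output is $\mathcal W=\{w^1,\dots,w^N\}$.

The entries of $Z$ are distinct except with probability at most $2/n$.

*Step 2: error and complexity.* We have $\mathbb E\widehat{\mathcal R}_S(w^1)=\frac12-\gamma$ and $\mathbb E\mathcal R(w^1)\ge\frac12+\gamma-2\gamma n^{-2}$. Hence $\mathbb E[G_S(\mathcal W)]\ge\gamma$.

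Suppose that the sample points are distinct, and let $n_j$ count those at which $w^j$ and $w^0$ differ. Each $n_j$, including $n_1$, is binomial with parameters $(n,\eta)$. Thus $\mathbb E\max_jn_j\le\log\sum_j\mathbb Ee^{n_j}\le\kappa+2n\eta$. Massart's lemma, applied to the vectors $w^j-w^0$, gives
$$\mathbb E[\mathbf{Rad}_S(\mathcal W)]\le\frac{\sqrt{2\kappa(\kappa+2n\eta)}}n+\frac2n\le Cn^{-1/2}.$$

*Step 3: the sampled points have almost the null law.* When $Z$ has a repeated entry, we take as reference the average over $u$ of the laws in question. The divergences are then at most $n\log2$, and contribute $O(1)$ in expectation.

Now fix $Z$ with distinct entries, restrict all vectors to $Z$, and identify profiles with elements of $\{0,1\}^{2n}$. Let $Y$ consist of the one or two sampled profiles. Write $Q_u$ for its law when $U=u$, and $P_0$ for its law under $\mathbb P^0$. Under $\mathbb P^0$, let $F_1$ be the law of $Y$ given $(w^0,w^1)$, and $F_0$ its law given $w^0$.

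Under $\mathbb P^0$, the vectors $w^1,\dots,w^N$ are i.i.d. given $w^0$, and the trace is symmetric in them. Therefore
$$\mathbb E^0\,\mathbf{KL}(F_1\|F_0)=I(w^1;Y\mid w^0)\le\frac{I(w^1,\dots,w^N;Y\mid w^0)}N\le\frac{\log2^{4n}}N\le\frac{3n}N.$$
Let $\delta:=\sum_y(F_1(y)-e^2F_0(y))_+\in[0,1]$. Since $(r-e^2)_+\le r\log r-r+1$ for $r\ge0$, we get $\mathbb E^0[\delta]\le3n/N$.

When $U=u$, the law of $(w^0,\dots,w^N)$ has density
$$L_u=\prod_i(1-\gamma\psi_{i,u_i})(1+\gamma\psi_{i,-u_i}),\qquad\psi_{i,s}:=\frac{2w^1_{i,s}-1}{\mathbb P^0(w^1_{i,s}\mid w^0_{i,s})},$$
with respect to $\mathbb P^0$. Under $\mathbb P^0$, the $\psi_{i,s}$ are independent and centered, with $|\psi_{i,s}|\le1/\eta$ and $\mathbb E^0\psi_{i,s}^2\le2/\eta$.

We have $Q_u=\mathbb E^0[L_uF_1]$. Since $\mathbb E^0[L_u\mid w^0]=1$, we also have $P_0=\mathbb E^0[L_uF_0]$. The excess $R_u:=(Q_u-e^2P_0)_+$ thus has total mass $\delta_u\le\mathbb E^0[L_u\delta]$.

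Averaging over $u$ cancels the first-order terms of the density:
$$\bar L:=2^{-n}\sum_uL_u=\prod_i(1-\gamma^2\psi_{i,1}\psi_{i,-1}).$$
For large $n$, $\kappa\gamma^2/\eta^2\le1$. The inequalities $1+s\le e^s\le1+s+s^2$ for $|s|\le1$ then give
$$\big(\mathbb E^0[\bar L^\kappa]\big)^{1/\kappa}\le\exp(4n\kappa\gamma^4/\eta^2)\le e^{100}.$$
By Hölder's inequality, $\delta\le1$ and $N^{1/\kappa}=e$,
$$\mathbb E_U[\delta_U]\le\mathbb E^0[\bar L\delta]\le e^{100}(3n/N)^{1-1/\kappa}\le Cn/N.\tag{10}$$

In the last two steps, $p$ is the uniform distribution on the set in which $Y$ takes values, and the reference is $P:=(P_0+p)/2$.

*Step 4: two points and the KL divergence.* Where $Q_u\le2e^2P_0$, we have $Q_u/P\le4e^2$. Elsewhere, $Q_u\le2R_u$ and $Q_u/P\le2^{4n+1}$. Hence
$$\mathbf{KL}(Q_u\|P)\le\log(4e^2)+2\delta_u(4n+1)\log2.$$
By (10), $\mathbb E[J_{\rm KL}]\le C$.

*Step 5: one point and the Rényi divergence.* The sampled point is one of the $w^j$, so $Q_u\le Np+p_u$, where $p_u$ is the law of $w^1$. This law is a product of Bernoulli laws with means $\frac12\pm\gamma$, and
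$$\sum_y\frac{p_u^3}{p^2}=(1+12\gamma^2)^{2n}\le N.$$
Where $p_u\le Np$, we have $R_u^2/p\le2NR_u$. Elsewhere, $R_u\le2p_u$, so $R_u^2/p\le4p_u^3/(Np^2)$. It follows that $\sum_yR_u^2/p\le2N\delta_u+4$. Since $Q_u\le e^2P_0+R_u$,
$$e^{D_2(Q_u\|P)}=\sum_y\frac{Q_u^2}P\le4e^4+4(2N\delta_u+4).$$
By (10), the mean of the right-hand side over $u$ is at most $Cn$. Jensen's inequality gives $\mathbb E[J_{\rm one}]\le C\log n$. ∎

### B.5 Proof of Corollary 13

Let $E$ be the space of matrices $M$, and take $\pi_S=\rho_S$. With $\nu$ as in Theorem 2, let $m=m_{\mathcal W,Z}$ be the image of $\nu$ under $\theta\mapsto x_Z(M\theta)$. Let $P_Z$ be the law of the two sampled profiles when $M=\sigma\Xi$.

Given $\theta$ and $\theta'$, the pair $(M\theta,M\theta')$ is a function of $MV$, where the columns of $V$ form an orthonormal basis of the span of $\theta$ and $\theta'$. The matrix $MV$ has mean $A_SV$ and independent Gaussian entries of variance $\sigma^2$. Its Rényi divergence from $\sigma\Xi V$ is $\|A_SV\|_F^2/\sigma^2\le2\alpha^2/\sigma^2$. By data processing, $J\le2\alpha^2/\sigma^2$.

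Now fix $\theta$, and set $x:=x_Z(M\theta)$, $h(r):=-\log\nu(B(\theta,r))$ and $\beta:=\lambda L\|M\|_{\rm op}\sqrt{2/n}$. The map $\theta'\mapsto x_Z(M\theta')$ is $\beta$-Lipschitz, so
$$H_t(m,x)\le\beta^2r^2/t^2+h(r)\qquad\text{for all }r>0.$$
In particular, $H_t(m,x)>s$ implies $h\big(t\sqrt{s/2}/\beta\big)>s/2$. Integrating over $s$ and $t$, and changing variables,
$$\Gamma(m,x)\le\int_0^\infty\!\!\int_0^\infty\beta\sqrt{2/s}\;\mathbf 1\{h(r)>s/2\}\,ds\,dr=4\beta\int_0^\infty\sqrt{h(r)}\,dr\le C\beta\,\omega(\Theta).$$
Theorem 6 concludes the proof. ∎
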